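\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cor}{\mathsf{Cor}}
\newcommand{\qq}{\mathsf q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title[HJB equations for options on Gaussian baskets]{Polynomial time
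approximation of fully nonlinear Hamilton-Jacobi-Bellman equations for large
books of options on Gaussian baskets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probabilistic max-plus method of Akian and Fodjo (2017) aims at fully
nonlinear Hamilton-Jacobi-Bellman equations in high dimension, and was tested
on superhedging under uncertain correlation. Here, we solve such equations
in large dimension $d$ when the reward is the mean of $n\asymp d$ Lipschitz
options, each written on a bounded number of baskets with independent centered
Gaussian weights. Outside an exponentially unlikely set of weights, the results
hold for all options at once.
For any fixed convex set of covariance matrices with bounded ellipticity
constants, and for $d$ large, the value is computed to any fixed accuracy with
$O(d^3)$ operations and $O(1)$ maximizations of the Hamiltonian.
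For $d$ stocks with Lipschitz local volatilities and adapted correlations in
$[-\rho,\rho]$, where $\sqrt{(\log d)/d}\ll\rho\ll1$, we obtain a formula.
Up to a vanishing error, the equation splits into $n$ equations of fixed
dimension, which do not involve $\rho$ and are coupled by one scalar function
of time. Down to that error, the price and a nearly optimal correlation are
computed at a cost polynomial in $d$ and in the inverse accuracy.
With arbitrary weights, both problems are NP-hard.
\end{abstract}

\maketitle

\section{Introduction}

We study the control of the covariance of a diffusion on $\R^d$.
The horizon is normalized to $1$, and the state evolves according to
\begin{equation}\label{sde}
d\xi_{i,t}=\sigma_i(\xi_{i,t})\,dB_{i,t},\qquad dB_t=\mu_t^{1/2}\,dW_t .
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion on a filtered probability space.
The control $\mu$ is progressively measurable, with values in a compact convex
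set $\M$ of positive semidefinite matrices. Given a final reward $\psi$, the
value function is $v(t,x)=\sup_\mu\E[\psi(\xi_1)\mid\xi_t=x]$.
The associated Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{hjb}
\frac{\partial v}{\partial t}+\frac12\max_{m\in\M}\sum_{i,j}
m_{ij}\,\sigma_i(x_i)\sigma_j(x_j)\frac{\partial^2v}{\partial x_i\partial x_j}=0,
\qquad v(1,\cdot)=\psi .
\end{equation}
When $\M$ consists of correlation matrices, $v$ is the superhedging price of
$\psi$ under uncertain correlation~\cite{KLP}. The rewards considered in this
paper are books of options on baskets:
\begin{equation}\label{book}
\psi(x)=\frac1n\sum_{a=1}^n\psi_a(G_ax),\qquad G_a\in\R^{r\times d},\quad
\psi_a:\R^r\to\R\ \text{$1$-Lipschitz}.
\end{equation}
The integer $r$ is fixed and $n$ is proportional to $d$. So $\psi$ may depend
on all the coordinates, and it need have no convexity and no symmetry.

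In~\cite{FTW}, Fahim, Touzi and Warin discretized fully nonlinear equations by
simulating an uncontrolled diffusion. Their scheme is monotone when the
controlled part of the covariance has a small trace.
In~\cite{AF1,AF2}, Akian and Fodjo removed this restriction by using polynomial
weights whose degree grows with that trace. They combined the resulting scheme
with the max-plus expansions of McEneaney, Kaise and Han~\cite{MKH}, and
computed a price under uncertain correlation for $5$ stocks, with cross gammas
of changing sign. Their cost is polynomial in the sample size, but they give no
bound on the sample size needed in dimension $d$.

Published complexity guarantees in high dimension mostly concern semilinear
equations, in which the covariance is not controlled~\cite{HJKNW}.
For uncertain volatility and correlation, recent work provides policy gradient
methods and a posteriori error bounds~\cite{AT1,AT2}. Large-dimensional limits
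of control problems have been studied by the replica method for disordered
systems~\cite{Urb}, and by free probability for matrix models~\cite{GJNP}.
In both cases the control acts on the drift.

Here, we show that the curse of dimensionality disappears
from~\eqref{hjb}--\eqref{book} for most choices of the weights $G_a$, in the
sense of Gaussian measure. The options $\psi_a$ are arbitrary, and may be chosen
after the weights have been drawn. The reason is geometric. The set of basket
covariances $(G_amG_a\tp)_{a\le n}$ that the controller can produce is almost
invariant under all permutations of the options. This gives a polynomial time
approximation scheme for strongly elliptic equations~\eqref{hjb} with constant
coefficients, whatever the trace. For pairwise correlations in $[-\rho,\rho]$
with $\sqrt{(\log d)/d}\ll\rho\ll1$, we determine the set: in terms of
volatilities, it is essentially a Euclidean ball. This gives a formula for the
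price, and an algorithm which is also polynomial in the inverse accuracy.
The results are asymptotic, and the constants in the proofs are far from
practical.

The closest earlier work comes from random optimization.
In~\cite{Sub}, Subag maximized spin glass Hamiltonians by following their
Hessian. He used the fact that the bulk of a spectrum concentrates fast enough
to be controlled at all points at once, and our union bounds rest on the same
idea. For constant volatilities and identical options, the reduced control
problem of Section~\ref{sec-main} was found by El Alaoui and Sellke~\cite{ES}
and by Montanari and Zhou~\cite{MZ}. There it describes what incremental
message passing achieves in perceptron and projection pursuit problems.
Converse results in that field apply to classes of stable algorithms,
see~\cite{HS} and the work announced by Huang, Sellke and Sun on spherical and
Ising perceptrons. Covariances built from a resolvent were used by Jekel, Sandhu
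and Shi~\cite{JSS}. What we add is that the reduced problem gives the true value
of~\eqref{hjb}, over all adapted controls and uniformly in the options, together
with the extension to local volatilities and the algorithm for general sets $\M$.

The results are stated in Section~\ref{sec-main}, and the geometric estimates
are proved in Section~\ref{sec-geo}. Section~\ref{sec-scheme} solves the reduced
problem by a monotone scheme, and Section~\ref{sec-lift} turns its solution into
a correlation control. Section~\ref{sec-ell} treats general strongly elliptic
equations. Section~\ref{sec-limits} shows that neither the randomness of the
weights nor the restrictions on $\rho$ can be dropped.

\section{The reduction in high dimension}\label{sec-main}

\subsection{General description}

We fix $r\ge1$ and $K\ge1$, and assume that $d\ge2$ and $d/K\le n\le Kd$.
The letters $C,c$ denote positive constants depending only on $r$ and $K$.
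We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the
operator norm, and $\le$ for the Loewner order. For a vector $s$ with $d$
coordinates, we set
\[ [s]_1=\frac1d\sum_i|s_i|,\qquad [s]_2=\Big(\frac1d\sum_i|s_i|^2\Big)^{1/2}. \]
A family $(S_a)_{a\le n}$ of $r\times r$ matrices is identified with the block
diagonal matrix $S$, so that $|S|^2=\sum_a|S_a|^2$.
The matrix $G\in\R^{nr\times d}$ with row blocks $G_a$ has independent
$N(0,1/d)$ entries. We say that a property holds \emph{for typical $G$} if it
fails with probability at most $Ce^{-cd}$. We put $y_a=G_ax$.

Costs are counted in operations on real numbers. An evaluation of $\psi_a$,
of $\sigma_i$, of the functions $\nu_1,\nu_2$ below or of the normal distribution
function counts as one operation, and so does a singular value decomposition
of size $r$. We consider two sets of assumptions.
\begin{itemize}
\item[(E)] $\sigma_i\equiv1$, and $K^{-1}I\le m\le KI$ for all $m\in\M$.
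\item[(U)] The $\sigma_i$ are nonnegative and $K$-Lipschitz, and
$\sigma_i(x_i)\le K$ at the initial point $x$. For some $\rho\in(0,1]$, the set
$\M$ consists of correlation matrices with $|m-I|\le\rho d$, and it contains
\[ \cor_\rho=\{m\ge0:\ m_{ii}=1,\ |m_{ij}|\le\rho\ \text{for } i\ne j\}. \]
\end{itemize}
The main example of (U) is $\M=\cor_\rho$.

\begin{theorem}\label{th-ell}
Fix $\M$ as in {\rm(E)}. For every $\eps>0$ there is a constant $C_\eps$,
depending only on $\eps,r,K$, such that the following holds for typical $G$.
If $d\ge C_\eps$, then for all $x$ and all $1$-Lipschitz options $\psi_a$, one can
compute $v(0,x)$ within $\eps$ using $C_\eps d^3$ operations and $C_\eps$ calls
to an oracle maximizing a linear form over $\M$.
An $\eps$-optimal piecewise constant control can be run along a trajectory
at the same cost.
\end{theorem}

The constant $C_\eps$ grows extremely fast as $\eps$ decreases.
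Under (U) we can say much more. Each $B_i$ is then a Brownian motion, so the
functions
\[ \nu_1(t)=\frac1d\sum_i\E\,\sigma_i(\xi_{i,t}),\qquad
\nu_2(t)=\Big(\frac1d\sum_i\E\,\sigma_i(\xi_{i,t})^2\Big)^{1/2} \]
do not depend on the control. For $U\in\R^{r\times r}$, put
$\Sigma(t,U)=\nu_2(t)I+\nu_1(t)U$. The \emph{reduced problem} is
\begin{equation}\label{reduced}
V=\sup\Big\{\frac1n\sum_a\E\,\psi_a\Big(y_a+\int_0^1\Sigma(t,U_{a,t})\,dW_{a,t}\Big):\
\sum_a\E|U_{a,t}|^2\le d\ \text{ for a.e. }t\Big\}.
\end{equation}
For each $a$, $W_a$ is an $r$-dimensional Brownian motion and $U_a$ is a
progressively measurable process, on some filtered probability space.
The options interact only through a budget in expectation, as in the relaxation
of Whittle~\cite{Whi}. For a continuous multiplier $\lambda:[0,1]\to(0,\infty)$,
let
\[ w_a^\lambda(y)=\sup_U\E\Big[\psi_a\Big(y+\int_0^1\Sigma(t,U_t)\,dW_t\Big)
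-\int_0^1\lambda(t)|U_t|^2dt\Big], \]
where $U$ is square integrable. This is a control problem in dimension $r$.
For $\nu_1^2\Gamma<2\lambda I$, its Hamiltonian is
\[ \sup_U\Big\{\frac12\tr(\Sigma\Sigma\tp\Gamma)-\lambda|U|^2\Big\}
=\frac{\nu_2^2}2\tr\Big(\Gamma\Big(I-\frac{\nu_1^2}{2\lambda}\Gamma\Big)^{-1}\Big). \]

\begin{theorem}\label{th-formula}
Fix $\rho\in(0,1]$. For typical $G$, for all $\M$, $\sigma_i$, $x$ satisfying
{\rm(U)} and all $1$-Lipschitz options $\psi_a$, we have
\begin{equation}\label{main-est}
-C\Big(\frac{\log d}{\rho^2d}\Big)^{c}\le v(0,x)-V\le C(\rho+d^{-1/2})^{c}.
\end{equation}
Moreover, for every $G$,
\begin{equation}\label{dual}
V=V^\sharp:=\inf_\lambda\Big\{\frac dn\int_0^1\lambda(t)\,dt
+\frac1n\sum_aw_a^\lambda(G_ax)\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th-algo}
Assume {\rm(U)} and let $\eps\in(0,1/2]$. Given $Gx$, one can compute $V$ within
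$C\eps$ in $Cn\eps^{-C}$ operations. For typical $G$, if
$\rho^2d\ge C\eps^{-C}\log d$, then Algorithm~\ref{algo-lift} gives a randomized
control with values in $\cor_\rho$ and with expected reward at least $V-C\eps$.
This control is updated at most $C\eps^{-C}$ times, at a cost $Cd^3$ each time.
\end{theorem}

\subsection{Examples and comparison with constant correlations}

If $\sigma_i\equiv1$, then $\nu_1=\nu_2=1$. In the Black-Scholes model
of~\cite{AF1}, we have $\sigma_i(x_i)=\varsigma_i|x_i|$ with $x_i>0$, and
\[ \nu_1(t)=\frac1d\sum_i\varsigma_ix_i,\qquad
\nu_2(t)^2=\frac1d\sum_i\varsigma_i^2x_i^2e^{\varsigma_i^2t}. \]
Both errors in~\eqref{main-est} vanish when $\sqrt{(\log d)/d}\ll\rho\ll1$, and
the price is asymptotically constant on this whole range. The range is a natural
one: simultaneous confidence intervals for all the correlations, built from $k$
observations, have width of order $\sqrt{(\log d)/k}$, and this lies in the range
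when $\log d\ll k\ll d$.

For smooth options, the premium for correlation risk is, to first order,
$\sqrt{d/n}$ times a root mean square gamma.

\begin{proposition}\label{prop-gamma}
Assume that the $\psi_a$ are $C^2$ with $\|D^2\psi_a\|\le\beta$. Let
$Y_a^0=y_a+\int_0^1\nu_2\,dW_a$ and $\Gamma_{a,t}=\E[D^2\psi_a(Y_a^0)\mid\F_t]$. Then
\[ \Big|V-\frac1n\sum_a\E\,\psi_a(Y_a^0)-\sqrt{\frac dn}\int_0^1\nu_1\nu_2
\Big(\frac1n\sum_a\E|\Gamma_{a,t}|^2\Big)^{1/2}dt\Big|
\le\frac{\beta d}{2n}\int_0^1\nu_1^2\,dt. \]
\end{proposition}
\begin{proof}
Expand $\psi_a(Y_a^0+Z_a)$ to first order in $Z_a=\int\nu_1U_a\,dW_a$. The mean of
the remainders is bounded by the right-hand side. By the Clark formula, the
linear term has expectation $\E\int\nu_1\nu_2\tr(\Gamma_aU_a\tp)\,dt$.
It is maximized at each time by the equality case of Cauchy-Schwarz.
\end{proof}

For instance, take $\sigma_i\equiv1$, $x=0$, $r=1$, and for every $\psi_a$ the
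same smoothed call spread, normalized to be odd. Every deterministic correlation
then gives the price $0$, whereas $V$ is of order $\sqrt{d/n}$ when $n/d$ is large.
So feedback remains essential in the limit.

\section{The volatilities attainable by Gaussian baskets}\label{sec-geo}

Let $\G_0=\{\|G\|\le C_0\}$ with $C_0=3+\sqrt{Kr}$, and let $\G_1$ be the set of
$G\in\G_0$ such that $G_aG_a\tp\ge I/4$ for all $a$. The standard bounds on
singular values~\cite{DS} show that $\Pb(G\notin\G_0)\le e^{-2d}$, that $\|G\|$ has
bounded moments, and that a typical $G$ lies in $\G_1$.
Let $\hat G$ be the Euclidean projection of $G$ on the convex set $\G_0$.
If $F$ is $\Lambda$-Lipschitz on $\G_0$ for the Frobenius norm, Gaussian
concentration~\cite{DS} gives
\begin{equation}\label{conc}
\Pb\big(|F(\hat G)-\E F(\hat G)|>\Lambda t\big)\le2e^{-dt^2/2}.
\end{equation}
We also use two inequalities, valid for matrices $X,X'$ of the same size and for
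$Q\ge0$, $S>0$:
\begin{equation}\label{sqrt}
|(XX\tp)^{1/2}-(X'X'^{\mathsf T})^{1/2}|\le\sqrt2\,|X-X'|,\qquad
|Q^{1/2}-S|\le\|S^{-1}\|\,|Q-S^2|.
\end{equation}
The first is due to Araki and Yamagami~\cite{AY}. For the second, put
$E=Q^{1/2}-S$ and take the scalar product of $Q^{1/2}E+ES=Q-S^2$ with $E$.

We begin with the approximate symmetry. The elements of the set $\K$ below have
norm of order $\sqrt d$, so the error is relatively small.

\begin{lemma}\label{lem-sym}
Fix $\M$ as in {\rm(E)} and let $\K=\{(G_amG_a\tp)_{a\le n}:m\in\M\}$.
For typical $G$, the Hausdorff distance between $\K$ and its image by any
permutation of the $n$ blocks is at most $C\sqrt{\log d}$.
\end{lemma}
\begin{proof}
The support function of the convex set $\K$ is
$F_\Gamma(G)=\max_{m\in\M}\tr(mG\tp\Gamma G)$, where $\Gamma$ is symmetric and
block diagonal. For $|\Gamma|\le1$ and $G\in\G_0$, it is $C$-Lipschitz in $G$ and
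$C\sqrt d$-Lipschitz in $\Gamma$. The unit ball has a $d^{-1/2}$-net with at most
$d^{Cd}$ points. By~\eqref{conc} with $t=C\sqrt{\log d}$, for typical $G$ we have
$|F_\Gamma(G)-\E F_\Gamma(\hat G)|\le C\sqrt{\log d}$ on the whole ball.
Finally, $\E F_\Gamma(\hat G)$ is invariant under permutations of the blocks of
$\Gamma$.
\end{proof}

The next two results concern stocks with volatilities $s_i$. They say that the
attainable basket volatilities essentially form the ball with center $[s]_2I$
and radius $\sqrt d\,[s]_1$.

\begin{theorem}\label{th-outer}
Fix $\eta\in(0,1/2]$. For typical $G$, the following holds for every
$d\times d$ matrix $A\ge0$. If $s_i=\sqrt{A_{ii}}$ and $S_a=(G_aAG_a\tp)^{1/2}$, then
\[ \big|S-[s]_2I\big|^2\le d\,[s]_1^2+C\eta d\,[s]_2^2+C\eta^{-2}|A|. \]
\end{theorem}
\begin{proof}
Consider the pairs $(T,p)$, with $T$ symmetric block diagonal and $p\in\R^d$,
such that
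\[ T\ge\eta I,\quad |T|\le2C_0\sqrt d,\quad p_i\ge\eta/2,\quad[p]_1=1,\quad
[p]_2\le2/\eta. \]
To such a pair we associate $D=I-T^{-1}$, $b=\tr(T-I)/d$ and $M=bI+\diag(1/p_i)$.
Both $\|D\|$ and $\|M\|$ are at most $C/\eta$.

\emph{Step 1: a fixed pair.}
We use Gordon's inequality~\cite{Gor}, in the manner of~\cite{TOH}.
Let $X_{ij},Y_{ij}$ be finite centered Gaussian families such that
$\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$, with equality when $i=i'$.
The inequality states that, for all real numbers $f_{ij}$, the variable
$\max_i\min_j(X_{ij}+f_{ij})$ is stochastically smaller than
$\max_i\min_j(Y_{ij}+f_{ij})$. It extends to continuous families on compact sets.

Take $i=(u,y)$ with $|u|=1$, $|y|\le R$, and $j=q$ with $|q|\le R'$. Set
\[ X=q\tp Gu+|q|\gamma,\quad Y=q\tp z+|q|\,g\tp u,\quad f=y\tp Dy-u\tp Mu-q\tp y, \]
where $\gamma\in\R$, $z\in\R^{nr}$ and $g\in\R^d$ have independent $N(0,1/d)$
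entries. The difference of covariances is
$(1-u\cdot u')(|q||q'|-q\cdot q')/d$, so the inequality applies.
If $\gamma\ge0$ and $\|G\|\le R$, the choice $y=Gu$ shows that the first max-min
is at least $\lambda_{\max}(G\tp DG-M)$. As $R'\to\infty$, the second one
decreases to the maximum of $y\tp Dy-u\tp Mu$ under the constraint
$|y-z|\le g\tp u$. Now
\[ y\tp Dy\le|y-z|^2+z\tp(T-I)z,\qquad
(g\tp u)^2\le\Big(\sum_ip_ig_i^2\Big)\sum_iu_i^2/p_i, \]
the first inequality being $2y\tp z\le y\tp T^{-1}y+z\tp Tz$.
So this maximum is at most
\[ \Xi=|z\tp(T-I)z-b|+\frac2\eta\Big|\sum_ip_ig_i^2-1\Big|. \]
Letting $R\to\infty$, we get $\Pb(\lambda_{\max}(G\tp DG-M)>t)\le2\Pb(\Xi\ge t)$.
Computing the variances of the two quadratic forms gives
$\E\,\Xi\le C\eta^{-2}d^{-1/2}$. Hence the Frobenius norm of the positive part,
$F(G)=|(G\tp DG-M)_+|$, satisfies $\E F(G)\le C\eta^{-2}$.

\emph{Step 2: all pairs.}
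The number $F(G)$ is the distance from $G\tp DG-M$ to the negative semidefinite
cone. So $F$ is $C/\eta$-Lipschitz on $\G_0$. It is also bounded there by
$C\sqrt d/\eta$, whence $\E F(\hat G)\le C\eta^{-2}$. The set of all $(D,M)$ has an
$\eta$-net for the operator norm with at most $\eta^{-Cd}$ points.
By~\eqref{conc} with $t=C\sqrt{\log(1/\eta)}$, for typical $G$ we have
$F(G)\le C\eta^{-2}$ at every point of the net. Then, for all pairs and all $A\ge0$,
\begin{equation}\label{trace}
\tr(AG\tp DG)\le\tr(AM)+C\eta\tr A+C\eta^{-2}|A|.
\end{equation}

\emph{Step 3: choice of the pair.}
By homogeneity we may assume that $[s]_2=1$, that is $\tr A=d$. Then
$|S|\le C_0\sqrt d$. So $T=S+\eta I$ and $p_i=(s_i+\eta)/([s]_1+\eta)$ form a pair
as above. For this pair,
\begin{gather*}
\tr(AG\tp DG)=\tr(DS^2)\ge\tr(S^2-S),\\
\tr(AM)\le\tr(S-I)+\eta nr+d\,[s]_1([s]_1+\eta).
\end{gather*}
Inserting these bounds in~\eqref{trace} gives the result.
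\end{proof}

\begin{theorem}\label{th-inner}
There is a constant $C_1$ with the following property. Fix $L\ge2$ and
$\rho\in(0,1]$ such that $\rho^2d\ge C_1L^{C_1}\log d$. For typical $G$, for all
$s\in(0,\infty)^d$ and all symmetric block diagonal $S$ such that
\begin{equation}\label{adm}
L^{-1}\le s_i/[s]_2\le L,\qquad0\le S\le L[s]_2I,\qquad
\big|S-[s]_2I\big|^2\le d\,[s]_1^2,
\end{equation}
one can compute in $Cd^3$ operations a matrix $m\in\cor_\rho$ such that
$L^{-1}I\le m\le CL^CI$ and
\[ \sum_a\big|(G_a\diag(s)\,m\diag(s)G_a\tp)^{1/2}-S_a\big|^2\le Cd\,[s]_2^2/L. \]
\end{theorem}
\begin{proof}
We normalize $[s]_2=1$. In this proof, $P$ denotes any quantity of the form
$CL^C$, with $C$ independent of $C_1$. The symbol $\approx$ means equality up to
$P/\sqrt d$ in operator norm.

\emph{Step 1: a resolvent.} Put $\eta=1/L$, $\kappa=L^{-4}$ and
\[ T=I+(1-\eta)(S-I),\quad D=I-T^{-1},\quad p=s/[s]_1,\quad q=[p]_2^2=[s]_1^{-2}. \]
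Then $\eta I\le T\le LI$, $L^{-1}\le p_i\le L^2$, $1\le q\le L^2$ and
$q|T-I|^2/d\le(1-\eta)^2$. For $\im\zeta>0$, let
\[ b(\zeta)=\frac1d\tr\big(D(I-\zeta D)^{-1}\big),\qquad
\theta(\zeta)=\frac1d\big|D(I-\zeta D)^{-1}\big|^2, \]
so that $\im b(\zeta)=\theta(\zeta)\im\zeta$. Define
\[ \pi_i=p_i+\mathrm i\kappa p_i^2,\qquad z=\frac1d\sum_i\pi_i=1+\mathrm i\kappa q,
\qquad M=\diag\big(b(z)+1/\pi_i\big). \]
Since $z$ has real part $1$ and $D(I-D)^{-1}=T-I$, we have
$q\,\theta(z)\le(1-\eta)^2$. Using $\kappa^2p_i^2\le\eta$, we deduce
\begin{equation}\label{margin}
-\im M_{ii}\ge\frac{\kappa}{1+\eta}-\kappa(1-\eta)^2\ge\frac{\kappa\eta}2,\qquad
[\pi]_2^2\,\theta(z)\le1-\eta.
\end{equation}
So, for every $G$, the complex symmetric matrix $R=(M-G\tp DG)^{-1}$ exists and
$\|R\|\le P$. The real matrix
\[ A=\frac{\im R}{\kappa q}=\frac{R(-\im M)R^*}{\kappa q} \]
is positive definite.

\emph{Step 2: its expectation.} Let $H=GRG\tp$. We claim that, for fixed $(s,S)$,
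\begin{equation}\label{equiv}
\E R\approx\diag(\pi),\qquad\E H\approx z(I-zD)^{-1}.
\end{equation}
We follow the classical integration by parts method~\cite{PS}. The derivative of
$R$ with respect to $G_{\alpha i}$ is
$R(e_ie_\alpha\tp DG+G\tp De_\alpha e_i\tp)R$. With $\zeta=\tr(R)/d$ and
$\beta=\tr(D+DHD)/d$, Gaussian integration by parts gives
\begin{align*}
\E H&=\E[\zeta(I+DH)]+d^{-1}\E[DGR^2G\tp],\\
M\,\E R-I=\E[G\tp DGR]&=\E[\beta R]+d^{-1}\E[RG\tp D^2GR].
\end{align*}
The gradients of $\zeta$ and $\beta$ have norm at most $P(1+\|G\|)^3$, so their
variances are at most $P/d$ by the Poincar\'e inequality. Writing $z'=\E\zeta$,
we obtain
\[ (I-z'D)\,\E H\approx z'I,\qquad(M-\E\beta\, I)\,\E R\approx I. \]
By~\eqref{margin}, $\im R\ge\frac{\kappa\eta}2\|M-G\tp DG\|^{-2}I$, so
$\im z'\ge1/P$. Hence $\|(I-z'D)^{-1}\|\le|z'|/\im z'\le P$. It follows that
$\E H\approx z'(I-z'D)^{-1}$, and then that $\E\beta\approx b(z')$.
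Put $\pi_i'=(M_{ii}-b(z'))^{-1}$, which has modulus at most $P$. We get
\[ \E R\approx\diag(\pi'),\qquad z'\approx\frac1d\sum_i\pi_i'. \]
Since $\im\pi_i'\ge|\pi_i'|^2\theta(z')\im z'$, the last relation implies
$[\pi']_2^2\,\theta(z')\le1+P/\sqrt d$. Moreover,
\[ \pi_i'-\pi_i=\pi_i\pi_i'\,(b(z')-b(z)),\qquad
|b(z')-b(z)|\le|z'-z|\sqrt{\theta(z)\theta(z')}. \]
Averaging over $i$, and using Cauchy-Schwarz and~\eqref{margin}, we find
$|z'-z|\le\sqrt{1-\eta}\,|z'-z|+P/\sqrt d$. So $z'\approx z$, which
proves~\eqref{equiv}. Its imaginary part reads
\begin{equation}\label{equiv2}
\E A\approx\diag(s)^2,\quad\E[GAG\tp]\approx\hat T^2,\quad\text{where }
\hat T=T\big(I+\kappa^2q^2(T-I)^2\big)^{-1/2}.
\end{equation}
As $\kappa q\|T-I\|\le1/L$, we have $\hat T\ge\eta I/2$ and $\|\hat T-T\|\le\eta$.
Therefore $|\hat T-S|^2\le C\eta^2d$.

\emph{Step 3: uniformity.} Let $\tau=\rho/(4L^2)$ and define $F\ge0$ by
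\[ F(G)^2=\sum_i(A_{ii}-s_i^2)^2+\sum_a|G_aAG_a\tp-\hat T_a^2|^2
+\sum_{i\ne j}(|A_{ij}|-\tau)_+^2. \]
By the resolvent identity, $A$ and $GAG\tp$ are $P$-Lipschitz on $\G_0$ for the
Frobenius norms, and so is $F$. The relations~\eqref{equiv2} remain true with
$\hat G$ in place of $G$, since $\Pb(G\ne\hat G)\le e^{-2d}$.
Apply~\eqref{conc} to each matrix entry. At $\hat G$, the first two sums have
expectation at most $P$. The third has expectation at most
$Pd\,e^{-\tau^2d/P}\le P$, provided $C_1$ is large. Thus $\E F(\hat G)\le P$.

The parameters $(s,S)$ lie in a ball of radius $C\sqrt d$ in dimension at most
$Cd$. For $G\in\G_0$, the formulas of Step~1 show that $F$ is
$P\sqrt d$-Lipschitz in these parameters. Take a $d^{-1/2}$-net of the parameter
set with at most $d^{Cd}$ points, and apply~\eqref{conc} with $t=C\sqrt{\log d}$.
For typical $G$, we get $F(G)^2\le P\log d$ for all $(s,S)$ at once.

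\emph{Step 4: rounding.} Call $i$ bad if $|A_{ii}-s_i^2|>s_i^2/2$, or if
$|A_{ij}|>2\tau$ for some $j\ne i$. There are at most $P\rho^{-2}\log d$ bad
indices. Put $m'_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$ if neither $i$ nor $j$ is bad,
and $m'_{ij}=\delta_{ij}$ otherwise. Then $m'\in\cor_\rho$ and $\|m'\|\le P$.
We take $m=(1-\eta)m'+\eta I$.

To estimate the error, let $X=(A^{1/2},0)\in\R^{d\times2d}$, with rows $X_i$.
Let $X'$ have row $s_ie_{d+i}\tp$ if $i$ is bad, and row $s_iX_i/|X_i|$ otherwise.
Then $X'X'^{\mathsf T}=\diag(s)m'\diag(s)$, and
$|X-X'|^2\le P\rho^{-2}\log d\le\eta d$ if $C_1$ is large.
The matrix $X''=(\sqrt{1-\eta}\,X',\sqrt\eta\diag(s))$ satisfies
$X''X''^{\mathsf T}=\diag(s)m\diag(s)$ and $|X''-(X',0)|^2\le2\eta d$.
By~\eqref{sqrt}, the sum to be bounded is at most
\[ C\big|G(X''-(X,0))\big|^2+CL^2F(G)^2+C|\hat T-S|^2\le C\eta d. \]
The cost is dominated by forming and inverting $M-G\tp DG$.
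\end{proof}

\section{A monotone scheme for the reduced problem}\label{sec-scheme}

We assume (U). Put $s_t=(\sigma_i(\xi_{i,t}))_{i\le d}$. The usual moment
estimates for~\eqref{sde} give
\begin{equation}\label{moments}
\E\,s_{i,t}^4\le C,\qquad\E(s_{i,t}-s_{i,t'})^2\le C|t-t'|.
\end{equation}
So $\nu_1$ and $\nu_2$ are bounded and $\frac12$-H\"older continuous, with
constants $C$.

Let $\eps\in(0,1/2]$, and set
\[ N=\lceil\eps^{-50}\rceil,\quad h=1/N,\quad t_k=kh,\quad\ell=\eps^{-3},\quad
\U=\{U\in\eps^2\Z^{r\times r}:|U|\le\ell\}. \]
Let $\qq$ send $y\in\R^r$ to a nearest point of $h^2\Z^r\cap[-1,1]^r$. Then
$|\qq(y)|\le2|y|$ and $|\qq(y)-y|\le C(h^2+|y|^4)$. For an $r$-dimensional Brownian
motion $W$, write $\Delta_kW=W_{t_{k+1}}-W_{t_k}$ and
$Z_k(U)=\qq(\Sigma(t_k,U)\,\qq(\Delta_kW))$. For $U\in\U$ we have
\begin{equation}\label{quant}
\E|Z_k(U)-\Sigma(t_k,U)\Delta_kW|\le C\ell^4h^2\le C\eps h.
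\end{equation}
For $\lambda\in[\eps,1/\eps]^N$, the scheme is $w_{a,N}=\psi_a$ and
\begin{equation}\label{scheme}
w_{a,k}(y)=\max_{U\in\U}\big\{\E\,w_{a,k+1}(y+Z_k(U))-h\lambda_k|U|^2\big\}.
\end{equation}
We put $\D(\lambda)=\frac dnh\sum_k\lambda_k+\frac1n\sum_aw_{a,0}(y_a)$.
The chain started at $y_a$ visits at most $(2N^3+1)^r$ points, so $\D(\lambda)$
and optimal feedbacks are computed in $Cn\eps^{-C}$ operations.

Clearly $V\le V^\sharp$. We compare $V^\sharp$ with the scheme by regularization,
as in Krylov~\cite{Kry}. Some care is needed because the controls in the
definition of $V^\sharp$ are unbounded.

\begin{lemma}\label{lem-moll}
We have $V^\sharp\le\D(\lambda)+C\eps$ for all $\lambda\in[\eps,1/\eps]^N$.
\end{lemma}
\begin{proof}
Fix $a$ and write $w_k=w_{a,k}$. These functions are $1$-Lipschitz. The control
$U=0$ gives
\begin{equation}\label{oneside}
w_k\ge w_{k+j}-C\sqrt{jh}.
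\end{equation}
A strategy with $X=\E\sum_kh|U_k|^2$ moves the state by at most $C(1+\sqrt X)$ in
mean, and pays at least $\eps X$. Hence $|w_k-\psi_a|\le C/\eps$.

Let $w(t,\cdot)=w_k$ and $\lambda(t)=\lambda_k$ on $[t_k,t_{k+1})$. Let $w^\eps$ be
the mollification of $w$ in $y$ at scale $\eps$. Put $\tau=\eps^4$, take a
standard mollifier $\chi$ supported in $(0,\tau/2)$, and define
\[ \tilde w(t,y)=\int w^\eps(t+u,y)\chi(u)\,du,\qquad
\tilde\lambda(t)=\int\lambda(t+u)\chi(u)\,du. \]
Then $|D^2w^\eps|\le C/\eps$ and $|\partial_t\tilde w|\le C\eps^{-5}$. All
derivatives of $\tilde w$ of order $1$ to $3$ are bounded by $C\eps^{-13}$.

Fix $t\in[0,1]$ and $U\in\U$. Put $t'=(1-\tau)t$ and
$Q=\Sigma\Sigma\tp(t,U)/(1-\tau)$. If $|t_k-t|\le2\tau$, then
$|\Sigma\Sigma\tp(t_k,U)-Q|\le C\eps^2(1+|U|^2)$. Changing the covariance of a
centered Gaussian vector by $E$ changes the expectation of $w^\eps$ by at most
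$C|E|/\eps$. So~\eqref{quant} and~\eqref{scheme} give, for $0<u<\tau/2$,
\[ \E\,w^\eps(t'+u+h,y+Q^{1/2}W_h)-w^\eps(t'+u,y)
\le h\lambda(t'+u)|U|^2+Ch\eps(1+|U|^2). \]
Integrate against $\chi$ and apply Taylor's formula to $\tilde w$. The remainder
is at most $C\eps^{-13}\ell^3h^{3/2}\le Ch\eps$. With
$\bar w(t,y)=\tilde w(t',y)$ and $\bar\lambda(t)=(1-\tau)\tilde\lambda(t')$, we get
\begin{equation}\label{super}
\Phi(U):=\partial_t\bar w+\tfrac12\tr\big(\Sigma\Sigma\tp(t,U)D^2\bar w\big)
-\bar\lambda|U|^2\le C\eps(1+|U|^2).
\end{equation}
The gradient of $\Phi$ is at most $C(1+|U|)/\eps$, so~\eqref{super} extends from
$\U$ to the ball $|U|\le\ell$. To go further, split
$\Phi=\Phi_0+\Phi_1+\Phi_2$ into homogeneous parts. If $|U|=\ell$, then
$|\Phi_0|+|\Phi_1(U)|\le C\eps^{-5}=C\eps\ell^2$. Hence, for $\theta\ge1$,
\[ \Phi(\theta U)\le\theta^2\big(\Phi(U)+|\Phi_0|+|\Phi_1(U)|\big)
\le C\eps|\theta U|^2. \]
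So~\eqref{super} holds for every $U$.

By~\eqref{oneside}, $\bar w(1,\cdot)\ge\psi_a-C\eps$ and
$\bar w(0,\cdot)\le w_0+C\eps$. It\^o's formula and~\eqref{super} then give
$w_a^{\bar\lambda+C\eps}\le w_0+C\eps$. The function $\bar\lambda$ does not depend
on $a$, and $\int_0^1\bar\lambda\le h\sum_k\lambda_k$. The lemma follows.
\end{proof}

The multiplier is found by the projected subgradient method.

\begin{algorithm}\label{algo-price}
\emph{Input:} $\eps$, the functions $\nu_1,\nu_2,\psi_a$ and the points $y_a$.

\emph{Initialization:} $\lambda^1=(1,\dots,1)$, $\gamma=\eps^{13}$ and
$J=\lceil\eps^{-16}\rceil$.

For $j=1,\dots,J$, do the following.
\begin{enumerate}
\item Solve~\eqref{scheme} with $\lambda^j$ for each $a$, and store optimal
feedbacks.
\item For the chains $\hat Y_{a,k}$ started at $y_a$ under these feedbacks,
compute $\Pi^j=\frac1n\sum_a\E\,\psi_a(\hat Y_{a,N})$ and
$g_k^j=\frac1n\sum_a\E|U_{a,k}|^2-\frac dn$.
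\item Let $\lambda^{j+1}$ be the projection of $\lambda^j+\gamma g^j$ on
$[\eps,1/\eps]^N$.
\end{enumerate}

\emph{Output:} the number $\hat V=J^{-1}\sum_j\Pi^j$, and the following
randomized controls. Option $a$ draws a seed $\omega_a$ uniformly in
$\{1,\dots,J\}$ and uses its feedback number $\omega_a$. Thus $U_{a,k}\in\U$ is a
function of $\omega_a$ and of $\Delta_0W_a,\dots,\Delta_{k-1}W_a$.
\end{algorithm}

\begin{proposition}\label{prop-price}
We have $V=V^\sharp$. Algorithm~\ref{algo-price} uses $Cn\eps^{-C}$ operations.
Its output satisfies $|\hat V-V|\le C\eps$ and
\begin{gather}
\frac1n\sum_a\E\,\psi_a\Big(y_a+\sum_k\Sigma(t_k,U_{a,k})\Delta_kW_a\Big)\ge V-C\eps,
\label{nearopt}\\
h\sum_k\Big(\frac1d\sum_a\E|U_{a,k}|^2-1\Big)_+\le C\eps^2.\label{nearfeas}
\end{gather}
\end{proposition}
\begin{proof}
Use the scalar product $\langle\lambda,g\rangle=h\sum_k\lambda_kg_k$, so that
$\D(\lambda^j)=\Pi^j-\langle\lambda^j,g^j\rangle$. Let
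$\lambda\in[\eps,1/\eps]^N$. Expanding the squared distance from
$\lambda^j+\gamma g^j$ to $\lambda$ and summing over $j$, we get
\[ \frac1J\sum_j\langle\lambda-\lambda^j,g^j\rangle
\le\frac{\eps^{-2}}{2\gamma J}+C\gamma\ell^4\le C\eps. \]
Let $\bar g=J^{-1}\sum_jg^j$ and $e=h\sum_k(\bar g_k)_+$. Choose
$\lambda_k=1/\eps$ if $\bar g_k>0$, and $\lambda_k=\eps$ otherwise. Since
$\bar g_k\ge-d/n$, Lemma~\ref{lem-moll} gives
\[ \hat V\ge V^\sharp+e/\eps-C\eps. \]
On the other hand, multiply the controls at step $k$ by the largest factor in
$[0,1]$ for which the budget in~\eqref{reduced} holds. The mean square change at
step $k$ is $(\sqrt{\bar g_k+d/n}-\sqrt{d/n})_+^2\le(\bar g_k)_+$.
With~\eqref{quant} and the H\"older continuity of $\nu_1,\nu_2$, this gives
\[ \hat V\le V+C\sqrt e+C\eps\le V+e/(2\eps)+C\eps. \]
As $V\le V^\sharp$, the two bounds imply $e\le C\eps^2$, $|\hat V-V|\le C\eps$ and
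$V^\sharp-V\le C\eps$. The last inequality holds for all $\eps$, so $V=V^\sharp$.
The first is~\eqref{nearfeas}, and~\eqref{nearopt} follows from the second
and~\eqref{quant}.
\end{proof}

\section{From the reduced problem to a correlation control}\label{sec-lift}

In dimension $d$, the Brownian motions driving different options are correlated
in an adapted way. The following lemma replaces independence. It requires no
regularity of the feedbacks.

\begin{lemma}\label{lem-var}
Let $(W_a)$ be finitely many Brownian motions for a common filtration. Assume that
the vector formed by all of them has instantaneous covariance at most $\Lambda I$,
where $\Lambda\ge1$. Let the $\omega_a$ be independent, finitely valued and
$\F_0$-measurable. If each $F_a$ is a square integrable function of
$(\omega_a,W_a)$, then $\Var(\sum_aF_a)\le\Lambda\sum_a\Var F_a$.
\end{lemma}
\begin{proof}
By martingale representation, $F_a=\E[F_a\mid\omega_a]+\int H_a\cdot dW_a$.
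The first terms are independent, and they are orthogonal to all the integrals.
The sum of the integrals has variance at most $\Lambda\sum_a\E\int|H_a|^2dt$.
\end{proof}

Under (U), $s_{i,t}$ is a function of the path of $B_i$. Apply the lemma to
$s_{i,t}$ and to $s_{i,t}^2$, and use~\eqref{moments}. For every control with
$\|\mu_t\|\le\Lambda\le2d$, we obtain
\begin{equation}\label{lln}
\E([s_t]_1-\nu_1(t))^2+\E([s_t]_2-\nu_2(t))^2\le C\sqrt{\Lambda/d}.
\end{equation}

\begin{proof}[Proof of the upper bound in~\eqref{main-est}]
Let $\bar\rho=\rho+d^{-1/2}$, and let $G$ satisfy Theorem~\ref{th-outer} with
$\eta=\min(\bar\rho^{1/6},1/2)$. Take any control $\mu$. Then
$\|\mu_t\|\le|\mu_t|\le\bar\rho d$. The matrix $A_t=\diag(s_t)\mu_t\diag(s_t)$
satisfies $|A_t|^2\le|\mu_t|\sum_is_{i,t}^4$, by Cauchy-Schwarz and because the
entries of $\mu_t$ lie in $[-1,1]$. So $\E|A_t|\le Cd\bar\rho^{1/2}$.

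Let $S_{a,t}=(G_aA_tG_a\tp)^{1/2}$. On an extension of the probability space,
there are Brownian motions $W_a$ such that $G_a\xi_1=y_a+\int S_a\,dW_a$.
Project $S_t$ on the ball with center $\nu_2(t)I$ and radius $\sqrt d\,\nu_1(t)$.
The projection can be written $S_t'=\nu_2(t)I+\nu_1(t)U_t$ with $|U_t|^2\le d$,
so $U$ is feasible in~\eqref{reduced}. Theorem~\ref{th-outer} and~\eqref{lln} give
\[ d^{-1}\E|S_t-S_t'|^2\le C(\bar\rho^{1/2}+\eta+\eta^{-2}\bar\rho^{1/2})
\le C\bar\rho^{1/6}. \]
Since the $\psi_a$ are $1$-Lipschitz, the It\^o isometry yields
$\E\,\psi(\xi_1)\le V+C\bar\rho^{1/12}$.
\end{proof}

For the lower bound, each option asks for the volatility prescribed by its own
feedback, and Theorem~\ref{th-inner} meets all the requests with one correlation
matrix.

\begin{algorithm}\label{algo-lift}
\emph{Input:} $G$, $\rho$, $\eps$, and the feedbacks of
Algorithm~\ref{algo-price}.

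\emph{Initialization:} draw the seeds $\omega_a$ independently. Let $L$ be the
least power of $2$ with $L\ge2\eps^{-3}$.

At each time $t_k$, $k=0,\dots,N-1$, do the following.
\begin{enumerate}
\item Let $s$ be the projection of $s_{t_k}$ on $[\eps,1/\eps]^d$.
\item Compute $U_k=(U_{a,k})_a$ from the seeds and the past increments of the
$W_a$. Put $\theta_k=\min(1,\sqrt d/|U_k|)$.
\item Write $[s]_2I+[s]_1\theta_kU_{a,k}=S_aO_a$, with $S_a\ge0$ and $O_a$
orthogonal.
\item Compute the matrix $m$ associated to $(s,S)$ by Theorem~\ref{th-inner},
and let $Q_a=G_a\diag(s)m\diag(s)G_a\tp$.
\item On $[t_k,t_{k+1})$, apply $\mu_t=m$ and define
$dW_a=O_a\tp Q_a^{-1/2}G_a\diag(s)\,dB$.
\end{enumerate}

\emph{Output:} the control $\mu$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th-algo}]
The first assertion is in Proposition~\ref{prop-price}. For the second, let
$G\in\G_1$ satisfy Theorem~\ref{th-inner} for all the powers of $2$ allowed by its
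hypothesis. There are at most $C\log d$ of them, so such a $G$ is typical.
With a large enough constant in the assumption $\rho^2d\ge C\eps^{-C}\log d$, our
$L$ is allowed, and $d^{-1}$ is smaller than any power of $\eps$ needed below.

The conditions~\eqref{adm} hold at Step~(4). The first two are clear. For the
third, $|S_aO_a|=|S_a|$ and $\tr(S_aO_a)\le\tr S_a$, so
$|S-[s]_2I|\le[s]_1\theta_k|U_k|\le\sqrt d\,[s]_1$.
Moreover $Q_a\ge\eps^2I/(4L)$. By L\'evy's theorem, each $W_a$ is a Brownian
motion, independent of the seeds. So~\eqref{nearopt} and~\eqref{nearfeas} hold for
the processes built by the algorithm. The joint instantaneous covariance of the
$W_a$ is at most $C\eps^{-C}I$, and Lemma~\ref{lem-var} gives
\begin{equation}\label{varU}
\Var(|U_k|^2/d)\le C\eps^{-C}/d\le\eps^4.
\end{equation}

On $[t_k,t_{k+1})$, we pass from $G_a\,d\xi=G_a\diag(s_t)\,dB$ to
$\Sigma(t_k,U_{a,k})\,dW_a$ through
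\[ G_a\diag(s)\,dB=Q_a^{1/2}O_a\,dW_a,\qquad S_aO_a\,dW_a,\qquad
\Sigma(t_k,\theta_kU_{a,k})\,dW_a. \]
Sum over $a$ the rates of quadratic variation of the four successive differences,
and divide by $d$. The results are bounded respectively by $C$ times
\[ [s_t-s]_2^2,\qquad\frac{[s]_2^2}L,\qquad\sum_{j=1,2}([s]_j-\nu_j(t_k))^2,\qquad
\Big(\frac{|U_k|^2}d-1\Big)_+. \]
For the first one, we used that the rows of $m^{1/2}$ are unit vectors.
The first two quantities have expectation at most $C\eps^2$ by~\eqref{moments}.
So does the third, by~\eqref{lln} with $\Lambda=CL^C$. The time integral of the
expectation of the fourth is at most $C\eps^2$, by~\eqref{nearfeas}
and~\eqref{varU}. The It\^o isometry and~\eqref{nearopt} now give
$\E\,\psi(\xi_1)\ge V-C\eps$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th-formula}]
Fixing the best value of the seeds gives a nonrandomized control, so
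$v(0,x)\ge V-C\eps$. We apply this with $\eps=(C\log d/(\rho^2d))^{c}$, when this
number is at most $1/2$. Otherwise the lower bound is trivial, because $v(0,x)$
and $V$ are both within $C$ of $\psi(x)$ for $G\in\G_0$.
Formula~\eqref{dual} was proved in Proposition~\ref{prop-price}.
\end{proof}

\section{General strongly elliptic equations}\label{sec-ell}

We now assume (E) and prove Theorem~\ref{th-ell}. We have no formula for the set
$\K$, but Lemma~\ref{lem-sym} shows that the distance from a family of covariances
to $\K$ essentially depends only on its histogram.

Let $G\in\G_1$ satisfy that lemma. Then all the matrices $G_amG_a\tp$ lie between
$I/(4K)$ and $KC_0^2I$. Given $\eps\in(0,1/2]$, let $\mathcal Q$ be a finite
$\eps^4$-net of this matrix interval, and take $N,h,t_k,\qq$ as in
Section~\ref{sec-scheme}. We write $o(1)$ for a quantity which tends to $0$ as
$d\to\infty$ with $\eps,r,K$ fixed, uniformly in all the other data.

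For a probability vector $\beta$ on $\mathcal Q$, choose $Q^\beta\in\mathcal Q^n$
whose histogram is within $\#\mathcal Q/n$ of $\beta$ in $\ell^1$. Put
$\delta(\beta)=n^{-1/2}\dist(Q^\beta,\K)$. If $Q\in\mathcal Q^n$ has histogram
$\beta'$, some permutation of $Q$ differs from $Q^\beta$ in at most
$n\|\beta-\beta'\|_1+\#\mathcal Q$ places. So Lemma~\ref{lem-sym} gives
\begin{equation}\label{hist}
\big|n^{-1/2}\dist(Q,\K)-\delta(\beta)\big|\le C\|\beta-\beta'\|_1^{1/2}+o(1).
\end{equation}
After $j$ oracle calls, the Frank-Wolfe method~\cite{FW} minimizes
$n^{-1}\sum_a|Q_a-G_amG_a\tp|^2$ over $\M$ within $C/j$. So $\delta(\beta)$ can be
computed within $\eps$ using $C\eps^{-2}$ calls and $C\eps^{-2}d^3$ operations.

A \emph{rule} $f$ chooses, at each step $k<N$, a matrix $f_k\in\mathcal Q$ as a
function of $\qq(\Delta_0W),\dots,\qq(\Delta_{k-1}W)$. The number of rules depends
only on $\eps,r,K$. Let $\beta_k(f)$ be the law of $f_k$, and let
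\[ J_a(f)=\E\,\psi_a\Big(y_a+\sum_kf_k^{1/2}\qq(\Delta_kW)\Big). \]
We have $|J_a(f)-\psi_a(y_a)|\le C$. A \emph{plan} assigns a rule $f^a$ to each
option. Its value is $n^{-1}\sum_aJ_a(f^a)$. Its histograms
$\beta_k=n^{-1}\sum_a\beta_k(f^a)$ depend only on the frequencies of the rules.

\begin{algorithm}\label{algo-ell}
Take an $\eps^2$-net in $\ell^1$ of the possible frequency vectors of plans, with
cardinality bounded in terms of $\eps,r,K$. For each vector of the net, compute
all the $\delta(\beta_k)$ within $\eps$. Accept the vector if the results are at
most $(C_2+1)\eps$, where $C_2$ is the constant found below. For each accepted
vector, find the best plan with these frequencies. This is an assignment problem,
which costs $O(n^3)$. Output the best plan found, and its value $\hat v$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th-ell}]
The cost is as stated. Since $\eps$ is arbitrary, it suffices to prove the result
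with accuracy $C\eps$, for $d$ large.

\emph{Step 1: an accepted plan can be implemented.}
At time $t_k$, let $Q_a=f_k^a$, evaluated on the past increments of $W_a$.
Use Frank-Wolfe to find $m\in\M$ such that $(G_amG_a\tp)_a$ is within
$\dist(Q,\K)+\eps\sqrt n$ of $Q$. Apply $m$ until $t_{k+1}$, and define
$dW_a=(G_amG_a\tp)^{-1/2}G_a\,d\xi$. The $W_a$ are Brownian motions with joint
covariance at most $CI$. By Lemma~\ref{lem-var}, the histogram of $Q$ is
$\beta_k+o(1)$ in mean square. So $n^{-1}\E\dist(Q,\K)^2\le C\eps^2+o(1)$
by~\eqref{hist}. By~\eqref{sqrt} and the It\^o isometry, the expected reward is at
least the value of the plan minus $C\eps$.

It remains to show that, for any control $\mu$, some accepted plan has value at
least $\E\,\psi(\xi_1)-C\eps$.

\emph{Step 2: conditioning on the histograms.}
Put $Y_a=G_a\xi$, and let $\bar Q_{a,k}$ be the mean of $G_a\mu_tG_a\tp$ over
$[t_k,t_{k+1}]$. By convexity, $(\bar Q_{a,k})_a\in\K$. Let $Q_{a,k}$ be a nearest
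point to $\bar Q_{a,k}$ in $\mathcal Q$. Partition the simplex on $\mathcal Q$ into
cells of diameter at most $\eps^2$. The cells containing the $N$ histograms of
$(Q_{a,k})_a$ divide the probability space into $M$ events, where $M$ depends only
on $\eps,r,K$. Discard the events of probability less than $\eps^2/M$. Since
$\E(\psi(\xi_1)-\psi(x))^2\le C$, one of the remaining events $E$ satisfies
\[ \E_E\,\psi(\xi_1)\ge\E\,\psi(\xi_1)-C\eps, \]
where $\E_E$ is the conditional expectation given $E$.

On average over $a$, this conditioning hardly affects the martingale property.
Indeed, $\|G\mu_tG\tp\|\le C$. So, for adapted $H_a$ with $\E\int|H_a|^2dt\le C\eps^{-2}$,
\begin{equation}\label{cond}
\Big|\E_E\,\frac1n\sum_a\int H_a\cdot dY_a\Big|\le\frac{C}{\eps\sqrt{n\Pb(E)}}=o(1).
\end{equation}
In particular, It\^o's formula gives
\begin{equation}\label{cond2}
\frac1n\sum_a\E_E|Y_{a,t}-Y_{a,t'}|^2\le C|t-t'|+o(1).
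\end{equation}

\emph{Step 3: a Markov chain for each option.}
Let $\zeta$ be an independent $N(0,\eps^2I)$ vector, and let $W'$ be an independent
$r$-dimensional Brownian motion. Let $\pi_{a,k}$ be the law of
$(Y_{a,t_k}+\zeta,Q_{a,k})$ given $E$. Define a chain by $X_{a,0}=y_a+\zeta$ and
$X_{a,k+1}=X_{a,k}+(Q'_{a,k})^{1/2}\Delta_kW'$. Here $Q'_{a,k}$ is drawn from the
conditional law, under $\pi_{a,k}$, of the second coordinate given that the first
equals $X_{a,k}$.

Let $\phi_a$ be measurable functions bounded by $1$, and let
$u_a=\E\,\phi_a(\cdot+\zeta)$. Then $|D^ju_a|\le C\eps^{-j}$ for $j\le4$.
Consider the two numbers
\[ \E_E\,u_a(Y_{a,t_k}+Q_{a,k}^{1/2}\Delta_kW')\qquad\text{and}\qquad
\E_E\,u_a(Y_{a,t_{k+1}}). \]
We compare both with
$\E_E[u_a(Y_{a,t_k})+\frac h2\tr(\bar Q_{a,k}D^2u_a(Y_{a,t_k}))]$.
For the first, the error is at most $Ch\eps^2+Ch^2\eps^{-4}$, by Taylor's formula.
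For the second, the mean over $a$ of the errors is at most
$Ch^{3/2}\eps^{-3}+o(1)$, by It\^o's formula, \eqref{cond} and~\eqref{cond2}.

Take the supremum over the $\phi_a$. We see that one step of the chain, applied to
the law of $Y_{a,t_k}+\zeta$ given $E$, produces the law of $Y_{a,t_{k+1}}+\zeta$
given $E$, with a total variation error whose mean over $a$ is at most $Ch\eps^2$
for $d$ large. Markov kernels contract total variation. So, for every $k\le N$,
the law of $X_{a,k}$ is within $C\eps^2$ of that of $Y_{a,t_k}+\zeta$ given $E$,
on average over $a$.

This has two consequences. First, by Cauchy-Schwarz and~\eqref{cond2},
\[ \frac1n\sum_a\E\,\psi_a(X_{a,N})\ge\E_E\,\psi(\xi_1)-C\eps. \]
Second, the mean over $a$ of the laws of $Q'_{a,k}$ is within $C\eps^2$ of the
histogram of $(Q_{a,k})_a$, for any outcome in $E$.

\emph{Step 4: from the chains to a plan.}
Given the quantized increments $\qq(\Delta_kW')$, one can resample the increments
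from their conditional laws, one at a time, and feed them to the chain. This does
not change the joint law of the $Q'_{a,k}$ and the $\qq(\Delta_kW')$. It expresses
the controls as a random rule $f^a$, independent of the quantized increments.
Moreover $|\E J_a(f^a)-\E\,\psi_a(X_{a,N})|\le C\eps$.

Draw the $f^a$ independently. By Chebyshev's inequality, for some outcome the
value and the histograms of the plan are within $o(1)$ of their expectations.
By changing at most $\eps^2n$ rules, we make its frequency vector belong to the
net. The resulting plan has value at least $\E\,\psi(\xi_1)-C\eps$. Its histogram
$\beta_k$ is within $C\eps^2$ of that of a family $(Q_{a,k})_a$ lying at distance
at most $\eps^4\sqrt n$ from $\K$. By~\eqref{hist}, $\delta(\beta_k)\le C_2\eps$
for $d$ large, with $C_2$ depending only on $r$ and $K$. So the plan is accepted.
\end{proof}

\section{Limits of the reduction}\label{sec-limits}

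We first show that some assumption on the weights is needed.

\begin{proposition}\label{prop-np}
Let $r=2$, $n=d$, $x=0$ and $\sigma_i\equiv1$. Let the input $G$ be an arbitrary
rational matrix whose rows are unit vectors. There is a fixed $1$-Lipschitz option
for which computing $v(0,0)$ within $10^{-5}$ is NP-hard. This holds for
$\M=\cor_\rho$ with $\rho=d^{-1/3}$, and also when $\M$ is the set of diagonal
matrices with entries in $[10^{-10},1]$.
\end{proposition}
\begin{proof}
Consider a multigraph with $k$ vertices and $e$ edges, and let $\chi\ge1/2$ be the
largest fraction of edges in a cut. H{\aa}stad~\cite{Has} proved that it is NP-hard
to approximate $\chi$ within any ratio greater than $16/17$. Put $\kappa=1/100$ and
\[ \psi_a(y,y')=\tfrac12\big|\min(|y|,\kappa)-\min(|y'|,\kappa)\big|. \]
We attach one basket to each vertex, and to each edge $d/e$ copies of this option,
written on the baskets of its two endpoints. A convex function on $[0,\kappa]^k$
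attains its maximum at a vertex of the cube. Hence $\psi\le\kappa\chi/2$.

For $\M=\cor_\rho$, take $k$ blocks of $q=(ke)^2$ stocks, so that $d=kq$. The basket
of a vertex is $q^{-1/2}$ times the sum of its block. On one side of a maximal cut,
use the correlation $-1/(q-1)\ge-\rho$ inside each block, and set all other
correlations to $0$. The baskets on that side stay at $0$, and the others end at
standard normal variables. For the diagonal set, take $d=ke$, use the first $k$
coordinates as baskets, and use the variances $10^{-10}$ and $1$ on the two sides.

In both cases the expected reward is at least
$\frac\chi2(\kappa(1-0.8\kappa)-10^{-5})$. So
$0.99\,\chi\le2v(0,0)/\kappa\le\chi$. An error of $10^{-5}$ on $v(0,0)$ then
determines $\chi$ within a ratio $0.98>16/17$.
\end{proof}

\begin{remark}
The range of $\rho$ in Theorem~\ref{th-formula} is optimal up to the factor
$\sqrt{\log d}$. To see this, take $r=1$, $x=0$, $\sigma_i\equiv1$ and
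$\M=\cor_\rho$. The limits below are in probability.

Suppose that $\rho\sqrt d\to0$, and let $\psi_a(y)=|y|$. Since
$|\mu_t^{1/2}-I|\le\rho d$, the reward of any control is within
$\|G\|\rho d/\sqrt n$ of the reward of $\mu=I$. So $v(0,0)\to\sqrt{2/\pi}$, whereas
$V\ge(1+\sqrt{d/n})\sqrt{2/\pi}$.

Suppose now that $\rho$ is fixed. Let $z_a\sim N(0,1)$ be the sum of the entries of
$G_a$. Take $\psi_a(y)=|y|$ if $|z_a|>1$, and $\psi_a(y)=-|y|$ otherwise. If all
correlations equal $\rho$, basket $a$ has variance $(1-\rho)|G_a|^2+\rho z_a^2$.
In~\eqref{reduced}, no control gains more than $\sqrt{d/n}$ over $U=0$. Hence
\[ v(0,0)-V\ge\sqrt{2/\pi}\;\E\Big|\sqrt{1-\rho+\rho z_1^2}-1\Big|-\sqrt{d/n}-o(1), \]
which stays positive when $n/d$ is a large constant. For fixed $\rho$, the
controller can thus create common factors, which the reduced problem does not
describe. We do not determine the price in that regime.
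\end{remark}

\end{document}
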